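\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\TA}{T_{\mathbf{A}}}
\newcommand{\TB}{T_{\mathbf{B}}}
\newcommand{\tA}{\theta_{\mathbf{A}}}
\newcommand{\tB}{\theta_{\mathbf{B}}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Server Multiplications Versus Recovery Threshold in Bilinear Fully Private Matrix Multiplication From MDS-Coded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Fully Private Matrix Multiplication (FPMM), two libraries of $R$ and $V$ matrices are stored under $(N,K)$ MDS codes, and a master obtains the product of one matrix from each while hiding the two indices from $\TA$ and $\TB$ colluding servers. When the matrices are split only along the inner dimension, Zhu, Li and Li achieve the recovery threshold $4K+\TA+\TB-3$ with one block multiplication per server, and $3K+\max\{\TA,\TB\}-2$ with a baseline that multiplies all stored pairs. We ask what can be achieved with $\rho$ multiplications per server. We consider bilinear strategies, in which each server returns one block, decoding is linear, and at least one straggler is tolerated.

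For this splitting we prove that the optimal threshold is exactly $3K+\TA+\TB-3+\lceil K/\rho\rceil$ whenever $\rho(\TA/R+\TB/V)\le 1/4$. The construction uses the original Reed-Solomon storage, and the converse allows any scalar linear MDS storage and any query distribution. Thus, for large libraries, $K$ multiplications save $K-1$ servers, and saving one more requires a number of multiplications linear in the library size. We also determine this last regime up to an absolute constant, for $\TA=\TB=T$, $\min\{R,V\}\ge KT$, fixed decoding coefficients and jointly private indices. There the next server costs $\min\{R,V\}/T$ multiplications up to an additive $K+1$, and the baseline threshold costs exactly $\min\{R,V\}$.
\end{abstract}

\begin{IEEEkeywords}
Distributed matrix multiplication, Index privacy, MDS-coded storage, Recovery threshold, Server computation, Converse bounds.
\end{IEEEkeywords}

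\section{Introduction}

A master who outsources a matrix product would like to wait for few servers and to give each of them little work. Privacy puts pressure on both goals. A server that must not know which matrices are wanted has to involve all of its data in its answer, and the resulting interference must be removed with additional answers.

This paper concerns Fully Private Matrix Multiplication (FPMM) from MDS-coded storage, introduced by Zhu, Li and Li \cite{ZLL}. Libraries $\A^{(1)},\ldots,\A^{(R)}$ and $\B^{(1)},\ldots,\B^{(V)}$ are stored on $N$ servers under $(N,K)$ MDS codes. The master wants $\A^{(\tA)}\B^{(\tB)}$, and the indices must be hidden from $\TA$ and $\TB$ colluding servers, respectively. Section V-B of \cite{ZLL} compares two solutions in which the matrices are split only along the inner dimension. In the first, a server multiplies one pair of coded blocks, and the recovery threshold is $4K+\TA+\TB-3$. In the second, called the baseline, a server precomputes the products of all $RV$ pairs of its blocks, and the threshold is $3K+\max\{\TA,\TB\}-2$.

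The two thresholds differ by $(K-1)+\min\{\TA,\TB\}$. \emph{How much of this difference can be recovered, with no extra storage, if each server performs $\rho$ multiplications?}

We answer this question for the bilinear strategies of Section~\ref{sec:model}: each server returns one block that is bilinear in its stored blocks, decoding is linear, and at least one straggler is tolerated. The two parts of the difference turn out to have very different prices. For the splitting just described, our results are as follows.
\begin{itemize}
\item If $\rho(\TA/R+\TB/V)\le 1/4$, the optimal recovery threshold is
\begin{equation}\label{eq:headline}
3K+\TA+\TB-3+\lceil K/\rho\rceil
\end{equation}
(Corollary~\ref{cor:exact}). It is attained on the Reed-Solomon storage of \cite{ZLL}, and no other scalar linear MDS storage does better. In this range the one-product strategy of \cite{ZLL} is optimal, a second product saves $\lfloor K/2\rfloor$ servers, and $K$ products save $K-1$. Further products save nothing, so the tradeoff has a long plateau.
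\item If $R\ge3\TA$ and $V\ge3\TB$, no number of multiplications beats the baseline threshold (Theorem~\ref{thm:floor}).
\item Let $\TA=\TB=T$ and $\min\{R,V\}\ge KT$, and consider strategies whose decoding coefficients are fixed and whose indices are jointly private. For $0\le j<T$, the least number of multiplications for the threshold $3K+T-2+j$ is within a factor $4$ of
\[
\frac{\Delta}{\Delta+j}\min\{R,V\},\qquad \Delta=\min\{K,T-j\}.
\]
It equals $\min\{R,V\}$ at $j=0$, and it is within an additive $K+1$ of $\min\{R,V\}/T$ at $j=T-1$ (Corollary~\ref{cor:linear}).
\end{itemize}
The bounds behind the first two items are proved for an arbitrary partition of the product into $L\times M$ blocks, for libraries larger by a factor $LM$. The analogue of \eqref{eq:headline} remains exact when $\min\{L,M\}=1$ or $\rho\ge LMK$.

The main construction shares each index several times, at different orders of precision, and combines the shares in a telescoping sum. The converse rests on the fact that a few low-rank queries can single out only a few library entries.

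\subsection{Related Work}

\subsubsection*{Private Matrix Multiplication}
FPMM with replicated storage was introduced in \cite{YA} and extended to colluding servers in \cite{KYL,ZL}. MDS-coded storage was considered for one library in \cite{LH} and for two in \cite{ZLL}, whose baseline is built on the retrieval scheme of \cite{JJpir}. To our knowledge, the thresholds of \cite{ZLL} are the best known for its FPMM setting, and no matching converse was available.

\subsubsection*{Several Products per Server}
The idea of returning a sum of several products to lower the threshold appears in the cross subspace alignment codes of Jia and Jafar \cite{JJcsa} for batch multiplication. Tauz and Dolecek \cite{TD} applied it to replicated libraries. For one requested product and $\rho\mid LM$ they obtain $(1+1/\rho)LM+2T-1$, which is the case $K=1$ of Theorem~\ref{thm:ach}. These codes assign separate poles to separate products. Our construction works with truncated polynomials, in the way a short polynomial product is assembled from smaller full products \cite{Mulders}. It uses the given coded storage over any field that supports it, and it gains even when there is only one output block. One of the two constructions of Section~\ref{sec:linear} applies MatDot codes \cite{MatDot} to the library index.

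\subsubsection*{Converse Bounds}
Lower bounds for linear \emph{secure} matrix multiplication are given in \cite{MH,FT}. There the master encodes its own matrices with linear masks, each server computes one product, and the decoder is fixed. The dimension count in our Lemma~\ref{lem:structure} is of the same kind as the star product bound of \cite{MZ} used in \cite{MH}. That multiplying two $T$-private sharings needs more than $2T$ parties is classical \cite{BGW,BIW}. Section~\ref{sec:linear} measures the cost of evading this barrier when the master knows both secrets.

\subsubsection*{Notation}
We write $[n]=\{1,\ldots,n\}$ and $\Q_{\mc T}=(\Q_i)_{i\in\mc T}$. Unit vectors are denoted by $\mb e$ with a subscript, $\mb E_{r,v}=\mb e_r\mb e_v^{\top}$, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The degree of a polynomial vector or matrix is the largest degree of an entry.

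\section{Problem Formulation}\label{sec:model}

Let $\F$ be a finite field, $\A^{(r)}\in\F^{\lambda\times\omega}$ and $\B^{(v)}\in\F^{\omega\times\gamma}$. Split $\A^{(r)}$ into $L\times K$ equal blocks $\A^{(r)}_{\ell,k}$ and $\B^{(v)}$ into $K\times M$ equal blocks $\B^{(v)}_{k,m}$. Throughout, $n=LMK$ and $\TA,\TB\ge1$. Server $i\in[N]$ stores
\[
\widehat\A^{(r)}_{i,\ell}=\sum_{k=1}^K g_{i,k}\A^{(r)}_{\ell,k},\qquad
\widehat\B^{(v)}_{i,m}=\sum_{k=1}^K h_{i,k}\B^{(v)}_{k,m}
\]
for all $r,\ell,v,m$. The storage is \emph{MDS} if $N\ge K$, any $K$ of the vectors $\mb g_i\in\F^K$ are linearly independent, and the same holds for the $\mb h_i$. The \emph{RS storage} of \cite{ZLL} has $g_{i,k}=\alpha_i^{k-1}$ and $h_{i,k}=\alpha_i^{K-k}$, with distinct nonzero $\alpha_i\in\F$.

The indices $\tA\in[R]$ and $\tB\in[V]$ are independent and uniform. The master wants the blocks $\mb C_{\ell,m}=\sum_k\A^{(\tA)}_{\ell,k}\B^{(\tB)}_{k,m}$. A \emph{bilinear strategy} has three phases.
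\begin{itemize}
\item \textbf{Sharing:} The master draws query matrices $\Q_1,\ldots,\Q_N\in\F^{RL\times VM}$ from an arbitrary joint distribution that depends on $(\tA,\tB)$ but not on the libraries. It sends $\Q_i$ to server $i$.
\item \textbf{Computation:} Server $i$ returns
\begin{equation}\label{eq:response}
\mb Y_i=\sum_{r,\ell,v,m}\Q_i[(r,\ell),(v,m)]\,\widehat\A^{(r)}_{i,\ell}\widehat\B^{(v)}_{i,m}.
\end{equation}
\item \textbf{Reconstruction:} From any $P$ responses, the master obtains each $\mb C_{\ell,m}$ as a linear combination $\sum_i\mu_i\mb Y_i$ that is valid for all libraries. The \emph{decoding vector} $\mu$ may depend on the indices, the queries and the responding set.
\end{itemize}
We impose two constraints.
\begin{itemize}
\item \textbf{Privacy Constraint:} $I(\tA;\Q_{\mc T})=0$ whenever $|\mc T|\le\TA$, and $I(\tB;\Q_{\mc T})=0$ whenever $|\mc T|\le\TB$. The stored data and the responses give the servers no further information about the indices.
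\item \textbf{Straggler Constraint:} The recovery threshold satisfies $P<N$.
\end{itemize}
In all achievability statements, $N$ is assumed to exceed the stated threshold.

\begin{Definition}[Load]
A strategy has \emph{load} $\rho\ge1$ if $\rank\Q_i\le\rho$ for every server and every realization. We write $P^*(\rho)$ for the least recovery threshold of a bilinear strategy of load $\rho$ on RS storage.
\end{Definition}

The rank of $\Q_i$ is the least number of products, each of a linear combination of stored $\A$-blocks with a linear combination of stored $\B$-blocks, whose sum is \eqref{eq:response}. So the load counts block multiplications. The master may send a rank factorization computed from $\Q_i$ alone, which takes at most $\rho(RL+VM)$ symbols. The FPMM strategy of \cite{ZLL} is bilinear with load $1$. The baseline is bilinear too, and without precomputation its load is $\min\{R,V\}$.

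\begin{Remark}
Linear decoding loses no generality among zero-error decoders when $\omega\ge K^2\min\{RL,VM\}$. Keep only the first row of each $\A$-block and the first column of each $\B$-block nonzero. The $(1,1)$ entries of the products $\A^{(r)}_{\ell,k}\B^{(v)}_{k',m}$ then form an arbitrary array. The responses and the desired blocks are linear functions of this array, and a linear function that is determined by others lies in their span.
\end{Remark}

\section{Computation Strategy With $\rho$ Products}\label{sec:ach}

\subsection{Decoding From a Congruence}

On RS storage, the blocks of server $i$ are the values at $\alpha_i$ of
\[
a^{(r)}_\ell(x)=\sum_k\A^{(r)}_{\ell,k}x^{k-1},\qquad b^{(v)}_m(x)=\sum_k\B^{(v)}_{k,m}x^{K-k}.
\]
The product $a^{(r)}_\ell b^{(v)}_m$ has degree at most $2K-2$, and its coefficient of $x^{K-1}$ is the $(\ell,m)$ block of $\A^{(r)}\B^{(v)}$. Define the \emph{selectors}
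\[
\mb u(x)=\sum_{\ell=1}^L x^{(\ell-1)MK}\mb e_{(\tA,\ell)},\qquad
\mb w(x)=\sum_{m=1}^M x^{(m-1)K}\mb e_{(\tB,m)}.
\]
Their exponents are those of the third choice of degree parameters in \cite{ZLL}.

\begin{Lemma}\label{lem:decode}
Suppose that a random polynomial matrix $\Q(x)$ always has degree at most $\delta$ and satisfies
\begin{equation}\label{eq:cong}
\Q(x)\equiv\mb u(x)\mb w(x)^{\top}\pmod{x^n}.
\end{equation}
Then the queries $\Q_i=\Q(\alpha_i)$ allow decoding from any $\delta+2K-1$ responses, with decoding vectors that do not depend on the indices or the queries.
\end{Lemma}
\begin{IEEEproof}
The responses are values of a polynomial $\mb Y(x)$ of degree at most $\delta+2K-2$, which the master interpolates. By \eqref{eq:cong},
\[
\mb Y(x)\equiv\sum_{\ell,m}x^{K((\ell-1)M+m-1)}a^{(\tA)}_\ell(x)\,b^{(\tB)}_m(x)\pmod{x^n}.
\]
The only integer between $0$ and $2K-2$ that is congruent to $K-1$ modulo $K$ is $K-1$ itself. Hence $\mb C_{\ell,m}$ is the coefficient of $x^{K((\ell-1)M+m)-1}$ in $\mb Y(x)$, this exponent being less than $n$.
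\end{IEEEproof}

We will repeatedly use the standard masking fact \cite{Shamir}: if $\mb z(x)$ is uniform among the polynomial vectors or matrices of degree less than $T$, its values at any $T$ or fewer points $\alpha_i$ are independent and uniform. This remains true after multiplication by a power of $x$, since $\alpha_i\ne0$.

\subsection{General Construction}

The strategy of \cite{ZLL} obtains \eqref{eq:cong} by placing the noise of both factors at degree $n$ and above. With several products, the noise may start lower, provided that its effect cancels in the sum.

\begin{Example}
Let $K=2$ and $L=M=\TA=\TB=1$, so that $\mb u$ and $\mb w$ are unit vectors. The rank-one query $(\mb u+x^2\mb z)(\mb w+x^2\mb z')^{\top}$ has degree $4$ and gives the threshold $7$. With four independent uniform vectors, take instead
\[
\Q(x)=(\mb u+x\mb z_1)(x^2\mb z_1'-x\mb z_2')^{\top}+(\mb u+x^2\mb z_2)(\mb w+x\mb z_2')^{\top}.
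\]
The terms $\pm x\,\mb u\mb z_2'^{\top}$ cancel, so \eqref{eq:cong} holds. The degree is $3$ and the threshold is $6$. Each server sees four independent uniform vectors.
\end{Example}

In general we may assume $\rho\le n$. Choose integers $0=\kappa_0<\kappa_1<\cdots<\kappa_\rho=n$ with $\kappa_t-\kappa_{t-1}\le\lceil n/\rho\rceil$. For $t\in[\rho]$, the master forms the \emph{truncated shares}
\begin{align}
\mb u_t(x)&=\big(\mb u(x)\bmod x^{\kappa_t}\big)+x^{\kappa_t}\mb z_t(x),\label{eq:ut}\\
\mb w_t(x)&=\big(\mb w(x)\bmod x^{n-\kappa_{t-1}}\big)+x^{n-\kappa_{t-1}}\mb z'_t(x),\label{eq:wt}
\end{align}
where the $\mb z_t$ and $\mb z'_t$ are independent uniform polynomial vectors of degree less than $\TA$ and $\TB$, respectively. With $\mb w_{\rho+1}=\mb 0$, the query polynomial is
\begin{equation}\label{eq:telescope}
\Q(x)=\sum_{t=1}^{\rho}\mb u_t(x)\big(\mb w_t(x)-\mb w_{t+1}(x)\big)^{\top}.
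\end{equation}
Server $i$ receives $(\mb u_t(\alpha_i))_{t\in[\rho]}$ and $(\mb w_t(\alpha_i))_{t\in[\rho]}$. As in \cite{ZLL}, the queries for the two indices are generated separately.

\subsection{Privacy and Complexity Analyses}

\begin{Theorem}\label{thm:ach}
On RS storage, for all $L,M,\rho$ and all library sizes, there is a bilinear strategy of load $\rho$ with
\begin{align*}
\text{Recovery Threshold:}\quad&P=n+2K+\TA+\TB-3+\lceil n/\rho\rceil,\\
\text{Download Cost:}\quad&D=\frac{\lambda\gamma P}{LM},\\
\text{Server Computation:}\quad&C_s=O\Big(\rho\,\frac{R\lambda\omega+V\omega\gamma}{K}+\rho\,\frac{\lambda\omega\gamma}{LKM}\Big).
\end{align*}
\end{Theorem}
\begin{IEEEproof}
The matrix \eqref{eq:telescope} has rank at most $\rho$ at every point. The difference $\mb u_t-\mb u$ is divisible by $x^{\kappa_t}$. The difference $\mb w_t-\mb w_{t+1}$ is divisible by $x^{n-\kappa_t}$: for $t<\rho$ both terms are congruent to $\mb w$ modulo this power, and for $t=\rho$ the power is $1$. Therefore
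\[
\Q\equiv\mb u\sum_{t=1}^\rho(\mb w_t-\mb w_{t+1})^{\top}=\mb u\mb w_1^{\top}\equiv\mb u\mb w^{\top}\pmod{x^n}.
\]
The $t$-th summand of \eqref{eq:telescope} has degree at most
\[
(\kappa_t+\TA-1)+(n-\kappa_{t-1}+\TB-1)\le n+\lceil n/\rho\rceil+\TA+\TB-2,
\]
and Lemma~\ref{lem:decode} gives the threshold.

For $|\mc T|\le\TA$, the vectors $\mb u_t(\alpha_i)$ with $t\in[\rho]$ and $i\in\mc T$ are jointly uniform given both indices and all the $\mb z'_t$. The $\mb w_t$ do not involve $\tA$. So the view of $\mc T$ is independent of $\tA$, and the argument for $\tB$ is the same.

Each response has $\lambda\gamma/(LM)$ entries. A server forms $\rho$ linear combinations from each stored library and multiplies $\rho$ pairs of blocks, which gives $C_s$.
\end{IEEEproof}

\section{Converse Bounds}\label{sec:conv}

In this section the storage is any MDS storage. Since $P<N$, we may keep the servers in $[P+1]$ and discard the rest. All constraints continue to hold.

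\subsection{Structure of the Decoder}

Fix a realization of the indices and the queries. Let $\Lambda\subseteq\F^{P+1}$ be the span of the decoding vectors, over all output blocks and all responding sets. Each $\mu\in\Lambda$ satisfies an identity
\begin{equation}\label{eq:mu}
\sum_i\mu_i\mb Y_i=\sum_{\ell,m}\sigma_{\ell,m}(\mu)\,\mb C_{\ell,m}.
\end{equation}
The $\mb C_{\ell,m}$ are linearly independent as functions of the libraries, so the $\sigma_{\ell,m}$ are well-defined elements of the dual space $\Lambda^*$. Let $\varepsilon_i\in\Lambda^*$ be the functional $\mu\mapsto\mu_i$. Put
\[
\varphi_i=\varepsilon_i\otimes\mb h_i\in\Lambda^*\otimes\F^K,\qquad
\mc S=\operatorname{span}\{\sigma_{\ell,m}\},\qquad \mc D=\mc S\otimes\F^K.
\]
Call server $i$ \emph{active} if $\varepsilon_i\ne0$.

Comparing the coefficients of $\A^{(r)}_{\ell,k}\B^{(v)}_{k',m}$ in \eqref{eq:mu} shows that $\sum_i\Q_i[(r,\ell),(v,m)]\,g_{i,k}h_{i,k'}\,\varepsilon_i$ equals $\sigma_{\ell,m}$ if $(r,v)=(\tA,\tB)$ and $k=k'$, and equals zero otherwise. Equivalently, for all $\mb X\in\F^{RL\times VM}$ and $\mb a\in\F^K$,
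\begin{equation}\label{eq:master}
\sum_i\langle\mb X,\Q_i\rangle\,\langle\mb g_i,\mb a\rangle\,\varphi_i=\Big(\sum_{\ell,m}\overline{\mb X}_{\ell,m}\,\sigma_{\ell,m}\Big)\otimes\mb a .
\end{equation}
Here and below, a bar restricts a vector or matrix to the coordinates that belong to the requested library entries. Thus $\overline{\mb X}$ is the $L\times M$ block of $\mb X$ indexed by $(\tA,\tB)$.

\begin{Lemma}\label{lem:structure}
The space $\mc D$ has dimension $n$, and the following hold.
\begin{enumerate}
\item[(a)] If $\sum_ic_i\varphi_i$ is a nonzero element of $\mc D$, then $c_i\ne0$ for at least $K+1$ active servers. More strongly, the $\varphi_i$ of any $K$ or fewer active servers are linearly independent modulo $\mc D$.
\item[(b)] Suppose that $\mc D\subseteq\operatorname{span}\{\varphi_i:i\in\Omega\}$. Then any set of at most $K$ active servers in $\Omega$ is contained in a set $\mc I\subseteq\Omega$ of $n+K$ servers whose $\varphi_i$ are linearly independent.
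\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Every output block can be decoded without server $i$. Hence the $\sigma_{\ell,m}$ are linearly independent even when restricted to $\ker\varepsilon_i$. This gives $\dim\mc D=n$. It also shows that $\varepsilon_i\notin\mc S$ for active $i$, because restricting a relation $\varepsilon_i=\sum c_{\ell,m}\sigma_{\ell,m}$ to $\ker\varepsilon_i$ forces all $c_{\ell,m}=0$.

Modulo $\mc D$, the element $\varphi_i$ of an active server is therefore the tensor product of a nonzero element of $\Lambda^*/\mc S$ with $\mb h_i$. Any $K$ or fewer of these are independent because the $\mb h_i$ are. This proves (a).

In (b), part (a) shows that $\Omega$ contains more than $K$ active servers. The span of its $\varphi_i$ contains $\mc D$ and has dimension at least $K$ modulo $\mc D$, so its dimension is at least $n+K$. The given set is independent by (a), and we extend it.
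\end{IEEEproof}

\subsection{Strategies of Bounded Load}

\begin{Theorem}\label{thm:conv}
On any MDS storage, a bilinear strategy whose load satisfies
\begin{equation}\label{eq:large}
\rho\Big(\frac{\TA}{R}+\frac{\TB}{V}\Big)\le\frac1{4LM}
\end{equation}
has recovery threshold
\[
P\ge n+2K+\TA+\TB-3+\Big\lceil\frac{K\max\{L,M\}}{\rho}\Big\rceil .
\]
\end{Theorem}
\begin{IEEEproof}
Transposition exchanges the two libraries, so we may assume $L\ge M$. Let $c=\lceil LK/\rho\rceil$ and suppose that the bound fails. Then $[P+1]$ has a partition into sets $\mc T_{\A},\mc T_{\B},\Omega$ with
\[
|\mc T_{\A}|\le\TA-1,\qquad|\mc T_{\B}|\le\TB-1,\qquad1\le|\Omega|\le n+2K+c-1<4n.
\]
We fix this partition before the queries are drawn.

\emph{Step 1: Choosing a realization.}
Call $i\in\Omega$ \emph{$\A$-bad} if the span of the columns of the matrices $\Q_{i'}$, $i'\in\mc T_{\A}\cup\{i\}$, contains a nonzero vector supported on the $L$ coordinates of entry $\tA$. Otherwise call it \emph{$\A$-good}. This span has dimension at most $\TA\rho$, so at most $\TA\rho$ of the $R$ entries support a nonzero vector of it. By privacy, $\tA$ is uniform and independent of the span. Hence $i$ is $\A$-bad with probability at most $\TA\rho/R$.

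Define \emph{$\B$-bad} and \emph{$\B$-good} in the same way, using rows, $\mc T_{\B}$ and $\tB$. By \eqref{eq:large}, the expected number of $\A$-bad servers plus the expected number of $\B$-bad servers is at most $|\Omega|/(4LM)<\min\{K,|\Omega|\}$. Fix a realization in which both numbers are less than $\min\{K,|\Omega|\}$. Put
\[
\mc X=\{\mb x\in\F^{RL}:\mb x^{\top}\Q_i=\mb 0\ \ \forall i\in\mc T_{\A}\},\qquad
\mc Y=\{\mb y\in\F^{VM}:\Q_i\mb y=\mb 0\ \ \forall i\in\mc T_{\B}\}.
\]
If $i$ is $\A$-good, then $\overline{\mb x}$ takes every value in $\F^L$ as $\mb x$ ranges over the vectors of $\mc X$ with $\mb x^{\top}\Q_i=\mb 0$. Indeed, a nonzero vector orthogonal to all these $\overline{\mb x}$, padded with zeros, would lie in the column span above. Likewise, if $i$ is $\B$-good, then $\overline{\mb y}$ takes every value in $\F^M$ on the vectors of $\mc Y$ with $\Q_i\mb y=\mb 0$.

\emph{Step 2: An independent set.}
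Some server is $\A$-good and some server is $\B$-good. So \eqref{eq:master}, applied to $\mb X=\mb x\mb y^{\top}$ with $\mb x\in\mc X$ and $\mb y\in\mc Y$, shows that $\mc D\subseteq\operatorname{span}\{\varphi_i:i\in\Omega\}$. By Lemma~\ref{lem:structure}(b), there is a set $\mc I\subseteq\Omega$ of $n+K$ servers with independent $\varphi_i$ that contains every active $\A$-bad server. Let $\mc J$ be the set of active servers in $\Omega\setminus\mc I$. Then $|\mc J|\le K+c-1$, and every server in $\mc J$ is $\A$-good.

\emph{Step 3: Eliminating $\mc J$.}
We construct a matrix $\mb G\in\F^{RL\times K}$ with columns in $\mc X$ such that
\begin{equation}\label{eq:G}
\overline{\mb G}\ne\mb 0\qquad\text{and}\qquad(\mb G\mb g_i)^{\top}\Q_i=\mb 0\quad\forall\,i\in\mc J.
\end{equation}
If $|\mc J|<K$, take $\mb G=\mb x\mb a^{\top}$, where $\mb x\in\mc X$ has $\overline{\mb x}\ne\mb 0$ and $\mb a\neq\mb 0$ is orthogonal to all $\mb g_i$ with $i\in\mc J$.

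Otherwise choose distinct $i_1,\ldots,i_K\in\mc J$, and let $\mb a_1,\ldots,\mb a_K$ be the basis dual to $\mb g_{i_1},\ldots,\mb g_{i_K}$. For $t\in[K]$ and $\ell\in[L]$, choose $\mb x_{t,\ell}\in\mc X$ with $\mb x_{t,\ell}^{\top}\Q_{i_t}=\mb 0$ and $\overline{\mb x}_{t,\ell}=\mb e_\ell$. Each matrix $\mb x_{t,\ell}\mb a_t^{\top}$ satisfies the equation in \eqref{eq:G} at $i_t$ by the choice of $\mb x_{t,\ell}$, and at the other $K-1$ chosen servers by the choice of $\mb a_t$. The restrictions $\mb e_\ell\mb a_t^{\top}$ of these $LK$ matrices are linearly independent. Each remaining server of $\mc J$ imposes at most $\rank\Q_i\le\rho$ linear conditions on a combination of them. In total there are at most $(c-1)\rho<LK$ conditions, so some nontrivial combination satisfies \eqref{eq:G}.

\emph{Step 4: The contradiction.}
Let $\mb y\in\mc Y$ satisfy $\overline{\mb y}=\mb e_1$. Apply \eqref{eq:master} with $\mb X=\mb G\mb e_k\mb y^{\top}$ and $\mb a=\mb e_k$, and sum over $k\in[K]$. The terms of $\mc T_{\A}$, $\mc T_{\B}$, $\mc J$ and the inactive servers vanish, which leaves
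\[
\sum_{i\in\mc I}\big((\mb G\mb g_i)^{\top}\Q_i\mb y\big)\,\varphi_i=\sum_{\ell,k}\overline{\mb G}_{\ell,k}\;\sigma_{\ell,1}\otimes\mb e_k .
\]
The right side is a nonzero element of $\mc D$ that does not depend on $\mb y$. Since the $\varphi_i$ with $i\in\mc I$ are independent, the coefficients on the left do not depend on $\mb y$ either. For a $\B$-good server $i$ we may choose $\mb y$ with $\Q_i\mb y=\mb 0$, so its coefficient is zero. Thus fewer than $K$ coefficients are nonzero, contradicting Lemma~\ref{lem:structure}(a).
\end{IEEEproof}

Theorems~\ref{thm:ach} and~\ref{thm:conv} together give the exact tradeoff.

\begin{Corollary}\label{cor:exact}
Assume \eqref{eq:large}. If $\min\{L,M\}=1$ or $\rho\ge LMK$, then
\[
P^*(\rho)=LMK+2K+\TA+\TB-3+\Big\lceil\frac{LMK}{\rho}\Big\rceil,
\]
and no other MDS storage admits a smaller threshold at load $\rho$. For $L=M=1$ this is \eqref{eq:headline}.
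\end{Corollary}

\subsection{Strategies of Arbitrary Load}

\begin{Theorem}\label{thm:floor}
If $R\ge3LM\TA$ and $V\ge3LM\TB$, then every bilinear strategy on any MDS storage has
\[
P\ge n+2K+\max\{\TA,\TB\}-2.
\]
This value is attained on RS storage.
\end{Theorem}
\begin{IEEEproof}
For attainment, apply Lemma~\ref{lem:decode} to $\Q(x)=\mb u\mb w^{\top}+x^n\mb Z(x)$, with $\mb Z$ uniform of degree less than $\max\{\TA,\TB\}$. For $L=M=1$ this is the baseline of \cite{ZLL}, multiplied by $x^K$.

For the converse, assume by symmetry that $\TB\ge\TA$, and suppose that the bound fails. Partition $[P+1]$ into $\mc T$ and $\Omega$, with $|\mc T|\le\TB-1$ and $1\le|\Omega|\le n+2K-1<3n$. Call $i\in\Omega$ \emph{bad} if some nonzero linear combination of the matrices $\Q_{i'}$, $i'\in\mc T\cup\{i\}$, is supported on the columns of entry $\tB$. These matrices span a space of dimension at most $\TB$, so $i$ is bad with probability at most $\TB/V\le1/(3LM)$. Fix a realization with fewer than $\min\{K,|\Omega|\}$ bad servers.

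Let $\mc X$ be the space of matrices orthogonal to all $\Q_{i'}$ with $i'\in\mc T$. As in Step 1 above, if $i$ is not bad, then $\overline{\mb X}$ takes every value on the matrices $\mb X\in\mc X$ with $\langle\mb X,\Q_i\rangle=0$. By \eqref{eq:master} and Lemma~\ref{lem:structure}(b), some $\mc I\subseteq\Omega$ of size $n+K$ has independent $\varphi_i$. Since $|\Omega\setminus\mc I|\le K-1$, some $\mb a\ne\mb 0$ is orthogonal to $\mb g_i$ for all $i\in\Omega\setminus\mc I$. For every $\mb X\in\mc X$ with $\overline{\mb X}=\mb E_{1,1}$, identity \eqref{eq:master} becomes
\[
\sum_{i\in\mc I}\langle\mb X,\Q_i\rangle\langle\mb g_i,\mb a\rangle\,\varphi_i=\sigma_{1,1}\otimes\mb a.
\]
The coefficients do not depend on $\mb X$, so they vanish at all servers that are not bad. This contradicts Lemma~\ref{lem:structure}(a).
\end{IEEEproof}

\section{Thresholds Below the Plateau}\label{sec:linear}

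Throughout this section, $L=M=1$, $\TA=\TB=T$ and $2\le R\le V$. The case $V<R$ follows by exchanging the libraries. The thresholds that remain to be studied are
\[
P_j=3K+T-2+j,\qquad0\le j\le T-1.
\]
By Theorem~\ref{thm:conv}, every bilinear strategy with such a threshold has load greater than $R/(8T)$. We determine the load more precisely for the following class.

\begin{Definition}[Regular Strategies]
A bilinear strategy is \emph{regular} if its decoding vectors depend only on the responding set and $I(\tA,\tB;\Q_{\mc T})=0$ for $|\mc T|\le T$. Let $\rho_j^*$ be the least load of a regular strategy with threshold $P_j$ on RS storage.
\end{Definition}

Both FPMM strategies of \cite{ZLL}, and all the strategies of this paper, are regular in this setting. Fixed decoders are also assumed in \cite{MH,FT}.

\subsection{Constructions}

We lower the degree of \eqref{eq:telescope} by giving $\mb u_t$ only $j$ noise coefficients instead of $T$. The next lemma shows that $T$ values of such a share are still uniform modulo suitable public subspaces. A separate mask will cover those subspaces.

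\begin{Lemma}\label{lem:UH}
Let $1\le j<T<|\F|$. There are a $T\times(T-j)$ polynomial matrix $\mb U_0(x)$ of degree at most $j$ and a $j\times T$ polynomial matrix $\mb H_0(x)$ with the following properties.
\begin{enumerate}
\item[(a)] For $\alpha\ne0$, the kernel of $\mb H_0(\alpha)$ is the column space of $\mb U_0(\alpha)$.
\item[(b)] If $\mb z(x)\in\F[x]^T$ is uniform of degree less than $j$, then the values of $\mb H_0(x)\mb z(x)$ at any $T$ distinct points are jointly uniform.
\end{enumerate}
\end{Lemma}
\begin{IEEEproof}
Let $\mc C$ be an MDS code of length $T$ and dimension $T-j$. It has a basis $\mb c^{(s)}$, $s\in[T-j]$, in which $\mb c^{(s)}$ has support $\{s,\ldots,s+j\}$. Its dual is MDS as well, and has a basis $\mb d^{(s)}$, $s\in[j]$, in which $\mb d^{(s)}$ has support $\{s,\ldots,s+T-j\}$. Define
\[
\mb U_0(x)[b,s]=c^{(s)}_b\,x^{b-s},\qquad\mb H_0(x)[s,b]=d^{(s)}_b\,x^{s+T-j-b}.
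\]
These matrices have degrees at most $j$ and $T-j$, and $\mb H_0\mb U_0=\mb 0$. At $\alpha\ne0$ they arise from the two bases by nonzero row and column scalings, so they have full rank. This proves (a).

The map in (b) is linear between spaces of dimension $jT$, so it suffices to prove that it is injective. The vector $\mb H_0\mb z$ has degree at most $T-1$. If it vanishes at $T$ points, it is therefore zero. Let $z_{b,t}$ be the coefficient of $x^t$ in the $b$-th entry of $\mb z$, taken as zero unless $0\le t<j$. For every integer $e$, the coefficient of $x^{s+T-j-e}$ in row $s$ gives $\sum_bd^{(s)}_bz_{b,b-e}=0$. Hence $(z_{b,b-e})_{b\in[T]}$ lies in $\mc C$. Its weight is at most $j$, and $\mc C$ has minimum distance $j+1$, so it is zero. As $e$ was arbitrary, $\mb z=\mb 0$.
\end{IEEEproof}

\begin{Theorem}\label{thm:linach}
For $0\le j\le T-1$,
\[
\rho_j^*\le\min\left\{K+(T-j)\Big\lceil\frac RT\Big\rceil,\ \Big\lceil\frac{R}{1+\lfloor j/(2K)\rfloor}\Big\rceil\right\}.
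\]
\end{Theorem}
\begin{IEEEproof}
\emph{First bound.} For $j=0$ it follows from the second bound, so let $j\ge1$. Note that $|\F|>N>T$. Pad the first library with zero matrices to size $T\lceil R/T\rceil$. The extra rows of the queries are deleted at the end, which harms neither privacy nor rank.

Let $\mb U$ and $\mb H$ be block diagonal, with $\lceil R/T\rceil$ copies of $\mb U_0$ and $\mb H_0$. Form the shares \eqref{eq:ut} and \eqref{eq:wt} for $t\in[K]$ with $\kappa_t=t$ and $\mb w_{K+1}=\mb 0$, but now take $\mb z_t$ of degree less than $j$. The $\mb z'_t$ still have degree less than $T$. Set
\[
\Q(x)=\sum_{t=1}^K\mb u_t(x)\big(\mb w_t(x)-\mb w_{t+1}(x)\big)^{\top}+x^K\mb U(x)\mb Z(x),
\]
where $\mb Z$ is an independent uniform polynomial matrix of degree less than $T$. The rank is at most $K+(T-j)\lceil R/T\rceil$ at every point. The congruence \eqref{eq:cong} holds as in Theorem~\ref{thm:ach}, and every term has degree at most $K+T+j-1$. Lemma~\ref{lem:decode} gives the threshold $P_j$ with fixed decoding vectors.

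Now let $|\mc T|=T$. The matrices $\mb Z(\alpha_i)$, $i\in\mc T$, are independent and uniform. Condition on everything except $\mb Z$. By Lemma~\ref{lem:UH}(a), the $\Q_i$ with $i\in\mc T$ are then independent, and each is uniform among the matrices satisfying
\[
\mb H(\alpha_i)\Q_i=\sum_{t=1}^K\mb H(\alpha_i)\mb u_t(\alpha_i)\big(\mb w_t(\alpha_i)-\mb w_{t+1}(\alpha_i)\big)^{\top}.
\]
By Lemma~\ref{lem:UH}(b) and the masking fact, the vectors $\mb H(\alpha_i)\mb u_t(\alpha_i)$ and $\mb w_t(\alpha_i)$, over $t\in[K]$ and $i\in\mc T$, are jointly uniform for every value of the indices. So the distribution of $\Q_{\mc T}$ does not depend on $(\tA,\tB)$.

\emph{Second bound.} We apply a MatDot code \cite{MatDot} to groups of library entries. Let $s=1+\lfloor j/(2K)\rfloor$. Label the entries of the first library by distinct pairs $(\beta,\tau)$ with $\beta\in[\lceil R/s\rceil]$ and $0\le\tau<s$, and let $\tA=(\beta_0,\tau_0)$. Let $\mb W(x)$ have the entry $x^{\tau K}$ in row $(\beta,\tau)$ and column $\beta$, and zeros elsewhere. Set
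\[
\Q(x)=\mb W(x)\big(x^{(s-1-\tau_0)K}\mb E_{\beta_0,\tB}+x^{sK}\mb Z(x)\big),
\]
with $\mb Z$ uniform of degree less than $T$. The rank is at most $\lceil R/s\rceil$, and the masking fact gives joint privacy. Modulo $x^{sK}$, the response polynomial is
\[
\sum_\tau x^{(s-1+\tau-\tau_0)K}a^{((\beta_0,\tau))}_1(x)\,b^{(\tB)}_1(x).
\]
Only $\tau=\tau_0$ contributes to the coefficient of $x^{sK-1}$, which is therefore $\A^{(\tA)}\B^{(\tB)}$. The response polynomial has degree at most $(2s+1)K+T-3\le P_j-1$, so any $P_j$ responses determine it by interpolation.
\end{IEEEproof}

\subsection{Converse for Regular Strategies}

\begin{Theorem}\label{thm:linconv}
Let $\nu$ be an integer with $1\le\nu\le K$ and $j+2\nu-1\le T$. On any MDS storage, a regular strategy with threshold $P_j$ has load
\[
\rho\ge\frac{\nu R}{j+2\nu-1}
\]
if $\nu$ is smaller than the characteristic of $\F$. In every characteristic, its load is at least half of this value.
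\end{Theorem}
\begin{IEEEproof}
Keep $P_j+1=3K+T+j-1$ servers. Since the decoding vectors are fixed, $\Lambda$ and the $\varphi_i$ are the same in all realizations. So is $\sigma=\sigma_{1,1}$, which takes the value $1$ on every decoding vector. For every linear functional $\xi$ on $\Lambda^*\otimes\F^K$ and every $\mb a\in\F^K$, identity \eqref{eq:master} gives
\begin{equation}\label{eq:xi}
\sum_i\langle\mb g_i,\mb a\rangle\,\xi(\varphi_i)\,\Q_i=\xi(\sigma\otimes\mb a)\,\mb E_{\tA,\tB}.
\end{equation}

\emph{Step 1: An identity involving few servers.}
Let $\mc I_1$ be any set of $2K-\nu$ servers, and let $\Phi$ be the span of their $\varphi_i$. We claim that $\dim(\Phi\cap\mc D)\le K-\nu$. By Lemma~\ref{lem:structure}(a), if $\mc I_1$ has at least $K$ active servers, then $\Phi$ has dimension at least $K$ modulo $\mc D$, and otherwise $\Phi\cap\mc D=0$. Hence $\mc N=\{\mb a:\sigma\otimes\mb a\in\Phi\}$ has dimension at most $K-\nu$.

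At least $K$ servers lie outside $\mc I_1$, and their $\mb g_i$ span $\F^K$. We can therefore choose a set $\mc I_2$ of $K-\nu$ of them such that no nonzero vector of $\mc N$ is orthogonal to all $\mb g_i$ with $i\in\mc I_2$. Let $\mb a_1,\ldots,\mb a_\nu$ be a basis of the space orthogonal to these $\mb g_i$. The elements $\sigma\otimes\mb a_s$ are independent modulo $\Phi$. So there are functionals $\xi_1,\ldots,\xi_\nu$ that vanish on $\Phi$ and for which $(\xi_t(\sigma\otimes\mb a_s))_{s,t}$ is the identity matrix $\mb I_\nu$.

The $\nu\times\nu$ matrix $\mb D_i=(\langle\mb g_i,\mb a_s\rangle\,\xi_t(\varphi_i))_{s,t}$ is deterministic, has rank at most $1$, and is zero for $i\in\mc I_1\cup\mc I_2$. Split the other $T+j+2\nu-1$ servers into sets $\mc J_1$ and $\mc J_2$ of sizes $j+2\nu-1\le T$ and $T$. By \eqref{eq:xi}, every realization satisfies
\begin{equation}\label{eq:two}
\sum_{i\in\mc J_1}\mb D_i\otimes\Q_i+\sum_{i\in\mc J_2}\mb D_i\otimes\Q_i=\mb I_\nu\otimes\mb E_{\tA,\tB}.
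\end{equation}

\emph{Step 2: Translation invariance.}
Let $\mc F_1$ and $\mc F_2$ be the sets of values that the two sums take with positive probability, given the indices. By joint privacy, neither set depends on the indices. Thus \eqref{eq:two} gives $\mc F_1=\mb I_\nu\otimes\mb E_{r,v}-\mc F_2$ for all $(r,v)$. It follows that $\mc F_1$ is invariant under adding any matrix $\mb I_\nu\otimes(\mb E_{r,v}-\mb E_{r',v'})$. Fix $\mb F\in\mc F_1$ and put
\[
\mb M(\mb t)=\sum_{r=1}^{R-1}t_r(\mb E_{r,r}-\mb E_{r,R})+t_R(\mb E_{R,R}-\mb E_{1,R}).
\]
Then $\mb F+\mb I_\nu\otimes\mb M(\mb t)\in\mc F_1$ for all integers $t_1,\ldots,t_R$.

\emph{Step 3: An element of large rank.}
Every element of $\mc F_1$ has rank at most $(j+2\nu-1)\rho$. The first $R$ columns of $\mb M(\mb t)$ form an upper triangular matrix with diagonal $\mb t$. Taking $\mb t=(1,\ldots,1)$, we find two elements of $\mc F_1$ whose difference has rank $\nu R$. This gives the bound with the factor $1/2$.

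For the full bound, consider the $\nu R\times\nu R$ minor of $\mb F+\mb I_\nu\otimes\mb M(\mb t)$ formed by the first $R$ columns of each block, as a polynomial in $\mb t$. Its homogeneous part of top degree is $(t_1\cdots t_R)^\nu$, so it is nonzero. Its degree in each $t_r$ is at most $\nu$, because $t_r$ multiplies a matrix of rank $\nu$. If $\nu$ is smaller than the characteristic, then $0,1,\ldots,\nu$ are distinct in $\F$, and the minor is nonzero at some point of $\{0,\ldots,\nu\}^R$. Hence $\nu R\le(j+2\nu-1)\rho$.
\end{IEEEproof}

\begin{Corollary}\label{cor:linear}
Let $L=M=1$, $\TA=\TB=T$ and $2\le R\le V$. The least loads of regular strategies satisfy
\[
\rho_0^*=R,\qquad\frac RT\le\rho_{T-1}^*\le\Big\lceil\frac RT\Big\rceil+K.
\]
If moreover $R\ge KT$, then for all $0\le j\le T-1$, with $\Delta=\min\{K,T-j\}$,
\[
\frac14\cdot\frac{\Delta R}{\Delta+j}\le\rho_j^*\le4\cdot\frac{\Delta R}{\Delta+j}.
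\]
\end{Corollary}
\begin{IEEEproof}
The first line follows from Theorem~\ref{thm:linach} and from Theorem~\ref{thm:linconv} with $\nu=1$, which is smaller than every characteristic.

For the second, write $\Gamma=\Delta R/(\Delta+j)$ and note that $\Gamma\ge R/T\ge K$. Theorem~\ref{thm:linconv} with $\nu=\lceil\Delta/2\rceil$ gives $\rho_j^*\ge\Gamma/4$. If $\Delta=T-j$, the first bound of Theorem~\ref{thm:linach} is at most $K+2(T-j)R/T\le3\Gamma$. If $\Delta=K$, then $s=1+\lfloor j/(2K)\rfloor$ satisfies $K+j\le3Ks$, so the second bound is at most $3\Gamma+1\le4\Gamma$.
\end{IEEEproof}

\section{Numerical Evaluation and Comparisons With Related Works}

\subsection{Comparison With the FPMM and Baseline Strategies}

Table~\ref{tab:num} evaluates the results in one instance. Storage and download per server are the same in all feasible rows. Six multiplications remove five of the eight servers that separate the two strategies of \cite{ZLL}. Removing a sixth takes about four hundred.

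\begin{table}[htbp]
\centering
\caption{Least load for $K=6$, $\TA=\TB=3$, $L=M=1$ and $R=V=1200$. Lower bounds marked $\dagger$ are for regular strategies.}\label{tab:num}
\begin{tabular}{|c|c|c|c|}
\hline
Recovery Threshold & Least Load & Strategy & Converse\\ \hline
$\ge27$ & $1$ & FPMM strategy of \cite{ZLL} & --\\ \hline
$24,25,26$ & $2$ & Theorem~\ref{thm:ach} & Theorem~\ref{thm:conv}\\ \hline
$23$ & $3$ & Theorem~\ref{thm:ach} & Theorem~\ref{thm:conv}\\ \hline
$22$ & $6$ & Theorem~\ref{thm:ach} & Theorem~\ref{thm:conv}\\ \hline
$21$ & $400^{\dagger}$ to $406$ & Theorem~\ref{thm:linach} & Theorem~\ref{thm:linconv}\\ \hline
$20$ & $600^{\dagger}$ to $806$ & Theorem~\ref{thm:linach} & Theorem~\ref{thm:linconv}\\ \hline
$19$ & $1200^{\dagger}$ & Baseline of \cite{ZLL} & Theorem~\ref{thm:linconv}\\ \hline
$\le18$ & impossible & -- & Theorem~\ref{thm:floor}\\ \hline
\end{tabular}
\end{table}

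For non-colluding servers the description of regular strategies has no gap. Let $L=M=\TA=\TB=1$ and $\min\{R,V\}\ge8K$. The least load is $\lceil K/(P-3K+1)\rceil$ for $P\ge3K$ and $\min\{R,V\}$ for $P=3K-1$, and smaller thresholds are impossible.

\subsection{Comparison for General Partitions}

At $\rho=1$, Theorem~\ref{thm:ach} gives $2LMK+2K+\TA+\TB-3$, which is one of the three FPMM thresholds of \cite{ZLL}. Under \eqref{eq:large}, Corollary~\ref{cor:exact} shows that it is optimal for $\min\{L,M\}=1$. At $K=1$, the same corollary shows that the threshold of \cite{TD} for one requested product is optimal among bilinear strategies when $\min\{L,M\}=1$ or $\rho=LM$.

When $L,M\ge2$ and $\rho<LMK$, our bounds do not meet in general, and for small $\rho$ the other two choices of degree parameters in \cite{ZLL} can be better than Theorem~\ref{thm:ach}.

\section{Conclusion}

We studied how the recovery threshold of bilinear FPMM strategies depends on the number of multiplications per server. For $L=M=1$ and large libraries, the gap between the two strategies of \cite{ZLL} has two parts. The $K-1$ servers due to coded storage can be removed with $K$ multiplications, along an exactly known curve. Removing any of the remaining servers, which are due to the second private index, requires a load linear in the library size. Three questions are left open: the exact threshold for $L,M\ge2$ and $\rho<LMK$, the exact constant in $\rho_j^*$ for $0<j<T-1$, and the case $N=P$, to which Lemma~\ref{lem:structure} does not apply.

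\end{document}
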